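\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmq}{Remark}

\newcommand{\EOT}{\mathrm{EOT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Plans}{\Gamma^N_{\mu,\nu}}

\title{A Short Proof of Strong Duality for\\ Equitable and Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong duality theorem of Scetbon, Meunier, Atif and Cuturi for Equitable and Optimal Transport, on arbitrary Polish spaces and for arbitrary lower semi-continuous costs that are bounded below. We perturb the dual constraint of each agent by a continuous function. The Hahn--Banach theorem gives a supergradient of the perturbed value, and three substitutions show that this supergradient is an optimal plan. The proof uses no minimax theorem, no compactness of the set of plans and no reduction to continuous costs. It does not assume Kantorovich duality, which it recovers as the case of one agent. The same argument proves duality for the entropic problem, without the original assumption that the spaces are compact.
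\end{abstract}

\section{Introduction}

Duality is one of the basic tools of Optimal Transport (OT). It certifies that a plan is optimal, it interprets the transport cost in terms of prices~\cite{villani}, and its entropic version underlies Sinkhorn's algorithm~\cite{cuturi}.

Scetbon, Meunier, Atif and Cuturi~\cite{smac} brought this tool to fair division. In their Equitable and Optimal Transport (EOT) problem, $N$ agents with different costs share one transportation task, and the largest individual bill is to be made as small as possible. With negative costs, the same problem describes the division of two heterogeneous resources. Their main result~\cite[Theorem 1]{smac} is a strong duality theorem, from which they derive optimality conditions and a transport formula for the Dudley metric.

The original proof has many layers. Prokhorov's theorem shows that the set of plans is compact, and Sion's minimax theorem~\cite{sion} then replaces the largest bill by a weighted sum of bills. For fixed weights, duality is established three times, following~\cite[Theorem 1.3]{villani}. Compact spaces and continuous costs are handled by Fenchel--Rockafellar duality, Polish spaces by truncation and $c$-transforms, and semi-continuous costs by weak limits of plans. We show that a single step can replace these layers.

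\medskip
\noindent\textbf{Contributions.} We construct an optimal plan directly from the dual problem.
\begin{itemize}
\item In Section~\ref{sec:eot}, we obtain strong duality and the existence of an optimal plan together, in the full generality of~\cite{smac}. The proof takes about a page. Beyond elementary integration, it uses only the Hahn--Banach theorem, the Riesz--Markov theorem and the embedding of Polish spaces in the Hilbert cube.
\item In Section~\ref{sec:entropic}, we apply the same construction to the regularized problem. This extends~\cite[Theorem 2]{smac} from compact spaces to all Polish spaces.
\end{itemize}

\section{Related Work}

\paragraph{Equitable and Optimal Transport.}
The problem, its regularization and both dual formulas are due to~\cite{smac}. Huang, Ma and Lai~\cite{hml} study the discrete problem in saddle point form and prove convergence of the algorithm proposed in~\cite{smac}. The shortest route to the general theorem that we can assemble from the literature keeps the compactness and minimax steps of~\cite{smac}. It then identifies the problem with fixed weights $\lambda$ as OT for the cost $\min_i\lambda_ic_i$, and quotes Kantorovich duality. This route takes the whole case $N=1$ of the theorem as an input.

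\paragraph{Short Proofs of Kantorovich Duality.}
Edwards~\cite{edwards} treats bounded continuous costs directly by the Hahn--Banach theorem, and then reaches semi-continuous costs through an approximating net. Savar\'e and Sodini~\cite{ss} identify the transport cost as a sublinear, weakly lower semi-continuous functional of the marginals and apply the Fenchel--Moreau theorem. Both papers consider one cost, on completely regular spaces, a wider class of spaces than ours. Santambrogio~\cite[Section 1.6.3]{santambrogio} presents a proof for compact spaces and a continuous cost in which the dual constraint is perturbed by a continuous function. Our perturbation is the version of that one with $N$ agents.

\paragraph{Measures as Supergradients.}
The use of the Hahn--Banach theorem to build measures with given marginals goes back at least to Strassen~\cite{strassen}. Reading the solutions of one problem as subgradients of the perturbed value of its dual is the general method of Rockafellar~\cite{rockafellar}. Pennanen and Perkki\"o~\cite{pp} develop this method for nonlinear transport, and Gover~\cite{gover} gives a related abstract framework.

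The work closest to ours is that of Bartl, Cheridito, Kupper and Tangpi~\cite{bckt}, who represent increasing convex functionals by measures with prescribed marginals. Lemma~\ref{lem:plan} below is a variant with $N$ components of their Proposition 3.1. They obtain countable additivity from a tightness estimate, Dini's lemma and the Daniell--Stone theorem, and they pass to semi-continuous functions with Prokhorov's theorem. We replace the first step by the classical device of compactifying the space, and we do not need the second. None of our tools is new. What we add is the observation that, if the weights and the original costs are kept inside the functional, one supergradient proves the whole theorem.

\section{Equitable and Optimal Transport}
\label{sec:eot}

\paragraph{Notations.}
Throughout, $\mu$ and $\nu$ are Borel probability measures on Polish spaces $\cX$ and $\cY$. The costs $\mathbf c=(c_i)_{i=1}^N$ are lower semi-continuous functions from $\cX\times\cY$ to $(-\infty,+\infty]$ that are bounded below, and $0\cdot\infty=0$. We write $\cC^b$ for bounded continuous functions and set $(f\oplus g)(x,y)=f(x)+g(y)$. The probability simplex of $\mathbb R^N$ is $\Delta_N^+$, and its vertices are $e_1,\dots,e_N$. The dual variables $(\lambda,f,g)$ always range over $\Delta_N^+\times\cC^b(\cX)\times\cC^b(\cY)$.

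\subsection{Primal Formulation}

A \emph{plan} is a family $\gamma=(\gamma_i)_{i=1}^N$ of positive Borel measures on $\cX\times\cY$ whose sum has marginals $\mu$ and $\nu$. The measure $\gamma_i$ is the share of agent $i$. The set $\Plans$ of plans is not empty, since it contains $(\mu\otimes\nu,0,\dots,0)$.

\begin{definition}[Primal problem~\cite{smac}]
The equitable transport cost from $\mu$ to $\nu$ is
\begin{equation}\label{eq:primal}
\EOT_{\mathbf c}(\mu,\nu):=\inf_{\gamma\in\Plans}\ \max_i\int c_i\,d\gamma_i .
\end{equation}
\end{definition}

\subsection{Dual Formulation}

The following is the main theorem of~\cite{smac}, together with the attainment statement established there. Our proof is given in Appendix~\ref{app:main}.

\begin{thm}[Strong Duality]\label{thm:main}
For Polish spaces $\cX,\cY$ and lower semi-continuous costs that are bounded below, the infimum in~\eqref{eq:primal} is attained, and
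\begin{equation}\label{eq:dual}
\EOT_{\mathbf c}(\mu,\nu)=\sup_{\lambda,f,g}\Big\{\int f\,d\mu+\int g\,d\nu\ :\ f\oplus g\le\lambda_ic_i\ \text{ for all } i\Big\}.
\end{equation}
\end{thm}

To see the idea, let $V(u)$ be the right-hand side of~\eqref{eq:dual} when the $i$-th constraint is changed to $f\oplus g\le\lambda_ic_i+u_i$. The function $V$ is concave. When it is finite, some linear form $L$ therefore satisfies $V(u)\le V(0)+L(u)$ for all $u$. We test this inequality three times.
\begin{itemize}
\item A perturbation $u\ge0$ loosens the constraints. Hence $L$ is given by positive measures $\gamma_i$.
\item A perturbation $\varphi\oplus\psi$ common to all agents is absorbed by $(f,g)$. Hence $\gamma$ is a plan.
\item The perturbation $-he_k$, where $h\le c_k$, leaves $(\lambda,f,g)=(e_k,0,0)$ feasible. Hence $\int h\,d\gamma_k\le V(0)$, and agent $k$ pays at most the dual value.
\end{itemize}

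\subsection{Link with other Proofs}

Each layer of the earlier argument disappears for a specific reason.

\paragraph{Minimax.} The supremum over $\lambda$ is part of $V$, so the plan $\gamma$ does not depend on $\lambda$. Testing the $N$ vertices of the simplex bounds the $N$ bills of this one plan, and no infimum has to be exchanged with a supremum.

\paragraph{Semi-continuous Costs.} The construction of $\gamma$ uses no regularity of the costs. Semi-continuity enters only at the end, to compute an integral against the fixed measure $\gamma_k$. There is no sequence of approximate problems, and hence no sequence of plans whose limit must be extracted.

\paragraph{Non-compact Spaces.} The perturbations are continuous on a compact space containing $\cX\times\cY$, while the constraints are imposed on $\cX\times\cY$ only. The marginals then force $\gamma$ to live on $\cX\times\cY$, with no truncation estimate.

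\begin{rmq}
For $N=1$, Theorem~\ref{thm:main} is Kantorovich duality for lower semi-continuous costs, together with the existence of an optimal coupling. The proof for $N$ agents has exactly the same steps as the proof for one.
\end{rmq}

\section{Entropic Relaxation}
\label{sec:entropic}

Write $\rho=\mu\otimes\nu$. For a finite positive measure $\pi$ with density $s$ with respect to $\rho$, set $\KL(\pi\|\rho)=\int(s\log s-s+1)\,d\rho$. If $\pi$ has no density, set $\KL(\pi\|\rho)=+\infty$.

\begin{definition}[Regularized primal problem~\cite{smac}]
Given $\bm\varepsilon\in[0,\infty)^N$, let
\begin{equation}\label{eq:primal-ent}
\EOT^{\bm\varepsilon}_{\mathbf c}(\mu,\nu):=\inf_{\gamma\in\Plans}\Big\{\max_k\int c_k\,d\gamma_k+\sum_{i=1}^N\varepsilon_i\KL(\gamma_i\|\rho)\Big\}.
\end{equation}
\end{definition}

In the dual problem, the constraints become penalties. For a Borel function $v:\cX\times\cY\to[-\infty,\infty)$ that is bounded above, put
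\[
\Phi_i(v):=\varepsilon_i\Big(\int e^{v/\varepsilon_i}\,d\rho-1\Big)\qquad\text{if }\varepsilon_i>0 .
\]
If $\varepsilon_i=0$ we keep the hard constraint: $\Phi_i(v)=0$ when $v\le0$ on $\cX\times\cY$, and $\Phi_i(v)=+\infty$ otherwise. The next result appears in~\cite[Theorem 2]{smac} for compact spaces. We prove it in Appendix~\ref{app:ent}.

\begin{thm}[Regularized Duality]\label{thm:ent}
Under the assumptions of Theorem~\ref{thm:main}, the infimum in~\eqref{eq:primal-ent} is attained, and
\begin{equation}\label{eq:dual-ent}
\EOT^{\bm\varepsilon}_{\mathbf c}(\mu,\nu)=\sup_{\lambda,f,g}\Big\{\int f\,d\mu+\int g\,d\nu-\sum_{i=1}^N\Phi_i(f\oplus g-\lambda_ic_i)\Big\}.
\end{equation}
\end{thm}

\clearpage
\appendix
\section*{Supplementary material}

\section{Proofs}

\subsection{Notations}

The proof of Theorem~\ref{thm:main} quotes three textbook facts.
\begin{itemize}
\item \emph{Embedding}~\cite[Theorem 4.14]{kechris}. Every Polish space is homeomorphic to a $G_\delta$ subset, hence a Borel subset, of the compact metric space $Q=[0,1]^{\mathbb N}$.
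\item \emph{Hahn--Banach}~\cite[Theorem III.5]{rs}. If $V$ is a real-valued concave function on a real vector space, some linear form $L$ satisfies $V(u)\le V(0)+L(u)$ for all $u$. (Take for $-L$ an extension of the zero form on $\{0\}$ dominated by the convex function $V(0)-V$.)
\item \emph{Riesz--Markov}~\cite[Theorems 2.14 and 2.18]{rudin}. A positive linear form on the continuous functions on a compact metric space is integration against a unique finite positive Borel measure.
\end{itemize}
We regard $\cX$ and $\cY$ as Borel subsets of $Q$, and extend $\mu$ and $\nu$ to $Q$ by zero. We set $K=Q\times Q$, fix a compatible metric $d$ on $K$, and write $\cC(Q)$ and $\cC(K)$ for the spaces of continuous real functions. The costs are not extended: \emph{every inequality involving a cost is required on $\cX\times\cY$ only}. We fix a real number $m\le0$ such that $c_i\ge m$ for all $i$.

\subsection{Proof of Theorem~\ref{thm:main}}
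\label{app:main}

We begin with two short lemmas. The first says that a supergradient is a plan.

\begin{lemma}\label{lem:plan}
Let $V:\cC(K)^N\to\mathbb R$ be concave and nondecreasing, and suppose that
\begin{equation}\label{eq:shift}
V(\varphi\oplus\psi,\dots,\varphi\oplus\psi)=V(0)+\int\varphi\,d\mu+\int\psi\,d\nu\qquad\text{for all }\varphi,\psi\in\cC(Q).
\end{equation}
Then there is a plan $\gamma\in\Plans$ such that
\begin{equation}\label{eq:super}
V(u)\le V(0)+\sum_i\int u_i\,d\gamma_i\qquad\text{for all }u\in\cC(K)^N .
\end{equation}
\end{lemma}

\begin{proof}
By Hahn--Banach, $V\le V(0)+L$ for some linear form $L$. If $u\ge0$, then $L(u)\ge V(u)-V(0)\ge0$. Applying Riesz--Markov to each coordinate, we obtain finite positive measures $\gamma_i$ on $K$ that satisfy~\eqref{eq:super}. Together, \eqref{eq:shift} and~\eqref{eq:super} give
\[
\int\varphi\,d\mu+\int\psi\,d\nu\le\sum_i\int\varphi\oplus\psi\,d\gamma_i ,
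\]
and replacing $(\varphi,\psi)$ by $(-\varphi,-\psi)$ gives equality. Thus $\sum_i\gamma_i$ has marginals $\mu$ and $\nu$. Its mass outside $\cX\times\cY$ is at most $\mu(Q\setminus\cX)+\nu(Q\setminus\cY)=0$, so $\gamma\in\Plans$.
\end{proof}

The second is the classical Lipschitz approximation of a semi-continuous function, written so that the approximants are defined on all of $K$.

\begin{lemma}\label{lem:lsc}
For every $k$ and every finite positive Borel measure $\pi$ on $\cX\times\cY$,
\[
\int c_k\,d\pi=\sup\Big\{\int h\,d\pi\ :\ h\in\cC(K),\ h\le c_k\Big\}.
\]
\end{lemma}

\begin{proof}
For $n\ge1$ and $z\in K$, let $h_n(z)=\inf_{w\in\cX\times\cY}\{\min(c_k(w),n)+n\,d(z,w)\}$. Each $h_n$ is $n$-Lipschitz, and $m\le h_n\le h_{n+1}\le c_k$. If $z\in\cX\times\cY$ and $t<c_k(z)$, then $c_k>t$ within some distance $r>0$ of $z$. Hence $h_n(z)\ge\min(t,n,m+nr)$, which equals $t$ for large $n$. So $h_n\uparrow c_k$ on $\cX\times\cY$, and monotone convergence applies.
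\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D$ be the supremum in~\eqref{eq:dual}. The choice $f=m$, $g=0$ shows that $D\ge m$. For any plan $\gamma$ and any feasible $(\lambda,f,g)$,
\[
\int f\,d\mu+\int g\,d\nu=\sum_i\int f\oplus g\,d\gamma_i\le\sum_i\lambda_i\int c_i\,d\gamma_i\le\max_i\int c_i\,d\gamma_i .
\]
Thus $D\le\EOT_{\mathbf c}(\mu,\nu)$, and it remains to find a plan with $\int c_k\,d\gamma_k\le D$ for all $k$. Any plan will do if $D=+\infty$, so assume that $D$ is finite.

For $u\in\cC(K)^N$, define
\[
V(u):=\sup_{\lambda,f,g}\Big\{\int f\,d\mu+\int g\,d\nu\ :\ f\oplus g\le\lambda_ic_i+u_i\ \text{ for all } i\Big\}.
\]
Then $V(0)=D$ and $V$ is nondecreasing. The substitution $(f,g)\mapsto(f+\varphi,g+\psi)$ gives~\eqref{eq:shift}. Comparing $u$ with constants now yields $|V(u)-D|\le\max_i\|u_i\|_\infty$, so $V$ is real-valued. It is concave, because the quadruples $(u,\lambda,f,g)$ that satisfy the constraints form a convex set and the objective is linear. Let $\gamma$ be the plan given by Lemma~\ref{lem:plan}.

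Fix $k$ and $h\in\cC(K)$ with $h\le c_k$. Take $u_k=-h$, and $u_i=0$ for $i\ne k$. The triple $(\lambda,f,g)=(e_k,0,0)$ is feasible for $V(u)$, since its constraints read $0\le c_k-h$ and $0\le0$. By~\eqref{eq:super},
\[
0\le V(u)\le D-\int h\,d\gamma_k .
\]
Taking the supremum over $h$ and using Lemma~\ref{lem:lsc}, we get $\int c_k\,d\gamma_k\le D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ent}}
\label{app:ent}

Here we also quote the Donsker--Varadhan formula~\cite[Lemma 1.4.3]{de}: for Borel probability measures $\pi_0$ and $\rho$ on $K$,
\[
\KL(\pi_0\|\rho)=\sup_{w\in\cC(K)}\Big\{\int w\,d\pi_0-\log\int e^w\,d\rho\Big\}.
\]
We need its usual variant for measures of arbitrary mass.

\begin{lemma}\label{lem:kl}
Let $\pi$ be a finite positive Borel measure on $\cX\times\cY$. Every Borel function $v$ that is bounded above satisfies
\[
\int v\,d\pi-\Phi_i(v)\le\varepsilon_i\KL(\pi\|\rho).
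\]
The supremum of the left-hand side over $v\in\cC(K)$ equals the right-hand side.
\end{lemma}

\begin{proof}
If $\varepsilon_i=0$, the inequality is immediate and $v=0$ gives equality. Otherwise we may rescale $v$ and assume that $\varepsilon_i=1$. The inequality is trivial if $\pi$ has no density. If it has density $s$, integrate Young's inequality $sv-(e^v-1)\le s\log s-s+1$ against $\rho$.

For the second claim, if $\pi=0$, let $v$ be a constant tending to $-\infty$. Otherwise write $\pi=a\pi_0$, where $a>0$ and $\pi_0$ is a probability measure. For $w\in\cC(K)$, the function $v=w+\log a-\log\int e^w\,d\rho$ gives
\[
\int v\,d\pi-\Phi_i(v)=a\Big(\int w\,d\pi_0-\log\int e^w\,d\rho\Big)+a\log a-a+1 .
\]
The supremum over $w$ is $a\KL(\pi_0\|\rho)+a\log a-a+1=\KL(\pi\|\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Each $\Phi_i$ is convex and nondecreasing, and $\Phi_i(0)=0$. Let $D$ be the supremum in~\eqref{eq:dual-ent}. The choice $f=m$, $g=0$ again shows that $D\ge m$. Given a plan $\gamma$ with finite objective, apply Lemma~\ref{lem:kl} to $\gamma_i$ and $f\oplus g-\lambda_ic_i$, and sum over $i$:
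\[
\int f\,d\mu+\int g\,d\nu-\sum_i\Phi_i(f\oplus g-\lambda_ic_i)\le\sum_i\lambda_i\int c_i\,d\gamma_i+\sum_i\varepsilon_i\KL(\gamma_i\|\rho).
\]
Hence $D\le\EOT^{\bm\varepsilon}_{\mathbf c}(\mu,\nu)$. As before, it remains to find a plan with objective at most $D$, and we may assume that $D$ is finite.

For $u\in\cC(K)^N$, define
\[
V(u):=\sup_{\lambda,f,g}\Big\{\int f\,d\mu+\int g\,d\nu-\sum_i\Phi_i(f\oplus g-\lambda_ic_i-u_i)\Big\}.
\]
Then $V(0)=D$, the function $V$ is nondecreasing, and the same substitution gives~\eqref{eq:shift}. So $V$ is real-valued. It is concave because the expression in braces is jointly concave in $(u,\lambda,f,g)$. Let $\gamma$ be the plan given by Lemma~\ref{lem:plan}.

Fix $k$, a function $h\in\cC(K)$ with $h\le c_k$, and $v\in\cC(K)^N$. For $u=-he_k-v$, the triple $(e_k,0,0)$ shows that $V(u)\ge-\sum_i\Phi_i(v_i)$. By~\eqref{eq:super},
\[
\int h\,d\gamma_k+\sum_i\Big(\int v_i\,d\gamma_i-\Phi_i(v_i)\Big)\le D .
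\]
Take the supremum over $h$ by Lemma~\ref{lem:lsc}, and over each $v_i$ by Lemma~\ref{lem:kl}. This gives
\[
\int c_k\,d\gamma_k+\sum_i\varepsilon_i\KL(\gamma_i\|\rho)\le D\qquad\text{for every }k .\qedhere
\]
\end{proof}

\end{document}
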